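# The Place Complexity of Fuzzy Petri Nets for Computing With Words

Claude

*Autonomous unpublished manuscript*

*Abstract*— Fuzzy Petri nets for computing with words (FPNCWs) accept the same fuzzy languages as max-min fuzzy automata, and the known translation spends one place on each state. In this paper, we ask how many places are needed when transitions and truth values may be chosen freely. Over a fixed finite set of words, the worst-case answer for $N$-state automata is $(2+o(1))\log^* N$ for languages in which no string has degree 1, where $\log^*$ is the iterated logarithm. For the remaining languages it is $(1+o(1))\log_2 N$. The first result rests on a bound that does not depend on the truth values: an $n$-place FPNCW that accepts some string accepts one whose length is below a tower of twos of height at most $n/2+\log^* n+4$. Towers of height $n/2-O(\log n)$ do occur.

## I. INTRODUCTION

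Zadeh's computing with words [15] takes linguistic terms, modeled by fuzzy sets, as the objects of computation. Its first formal models were fuzzy automata reading strings of such terms [3], [14]. To accommodate concurrency, Cao and Chen [2] introduced fuzzy Petri nets for computing with words (FPNCWs). A token in an FPNCW carries a truth degree, and a transition tests its input tokens against a threshold. No output is truer than the weakest input, and two tokens that meet in a place merge into the truer one. Cao and Chen proved that these nets accept exactly the languages of fuzzy automata for computing with words (FACWs). They also argued that nets are the more compact model, without quantifying the saving.

The reduction and minimization of fuzzy automata have been studied at length [5], [9], [10], but that work stays within the automaton model. For nets, the translation in [2] turns $N$ states into $N$ places, and the standard encoding of states by sets of places lowers this to about $\log_2N$. We know of no earlier general bound below that, and of no lower bound that allows arbitrary truth values. Counting markings gives none, since one place can take any number of different degrees. In ordinary Petri nets, three places with large arc weights and some auxiliary steps can hold any finite control [7], so one might expect a constant number of fuzzy places to suffice as well.

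This paper shows that no constant suffices, but that very few places do. Over a fixed set of words, every $N$-state FACW that accepts no string with degree 1 is equivalent to an FPNCW with $(2+o(1))\log^*N$ places, and the factor 2 is optimal. The net has polynomially many transitions, none of them unlabeled, and it reproduces every acceptance degree exactly. If degree 1 is attained, the worst case jumps to $(1+o(1))\log_2N$.

The lower bound for the first case comes from a theorem on shortest firing sequences. The finiteness argument in [2] bounds their length in terms of the number of truth values, much as Rackoff's bound for ordinary nets [11] depends on the arc weights. We bound the length of a shortest sequence that covers a given marking by a function of the number of places alone. The best such function gains, asymptotically, one exponential for every two places.

Several of our tools are borrowed. We analyze covering backwards, as is usual for well-structured systems [1]. Our induction on numbers of disjoint paths resembles the induction on rank in Jacob's study of long matrix products [8], and Lemma 3 is a path version of the Frobenius rank inequality. The nested counters follow Stockmeyer's yardstick idea [13]. Storing a value under two opposite orders is familiar from [7]. Spreading the code of a state over $\log_2N$ input positions, to be checked through overlapping windows, is an idea of Crespi Reghizzi and San Pietro [6].

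Section II fixes the two models. Section III treats shortest accepted strings, and Section IV applies the results to the number of places. Section V discusses their scope. The proofs are collected in the Appendix.

## II. TWO MODELS OF COMPUTING WITH WORDS

We recall the definitions from [2] and then state the question.

### A. Fuzzy Sets and Fuzzy Automata

A *fuzzy subset* of $X$ is a function $A:X\to[0,1]$. Fuzzy sets are compared pointwise, and $A\cap B$ is the pointwise minimum. We write $\vee$ and $\wedge$ for supremum and infimum, with $\vee\emptyset=0$ and $\wedge\emptyset=1$. The *height* of $A$ is $\vee_xA(x)$. The *scale product* $\gamma\cdot A$ is $x\mapsto\gamma\wedge A(x)$. The fuzzy set $\gamma/x$ has value $\gamma$ at $x$ and $0$ elsewhere.

A *word* is a fuzzy subset of a finite set of symbols. Throughout, $\widetilde\Sigma$ is a set of $k\ge1$ words, and $\epsilon$ is the empty string. Logarithms are binary. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, and let $\log^*x$ be the least $h$ with $\mathrm{tow}(h)\ge x$.

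*Definition 1:* An *FACW* is a tuple $\mathcal A=(Q,\widetilde\Sigma,\delta,q_0,F)$, where $Q$ is a finite set of states, $q_0\in Q$, and $F$ and all $\delta(q,W)$, for $q\in Q$ and $W\in\widetilde\Sigma$, are fuzzy subsets of $Q$. The function $\delta$ extends to strings by $\delta(q,\epsilon)=1/q$ and

$$\delta(q,SS')(q'')=\bigvee_{q'\in Q}\big[\delta(q,S)(q')\wedge\delta(q',S')(q'')\big].\tag{1}$$

The *language* of $\mathcal A$ is given by $L_{\mathcal A}(S)=\mathrm{height}(\delta(q_0,S)\cap F)$.

### B. Fuzzy Petri Nets and Their Places

*Definition 2:* An *FPNCW* is a tuple $\mathcal N=(P,T,I,O,\alpha,\beta,M_0,M_1,\widetilde\Sigma,l)$, where

1) $P$ and $T$ are finite sets of places and transitions;
2) each $t\in T$ has input places $I(t)$, output places $O(t)$, a threshold $\alpha(t)\in(0,1]$, and a label $l(t)\in\widetilde\Sigma$;
3) the truth value $\beta(t,p)$ lies in $(0,1]$ for $p\in O(t)$ and is $0$ otherwise;
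4) $M_0$ and $M_1$ are the initial and final *markings*, a marking being a fuzzy subset of $P$.

*Definition 3:* Let $\mu_{M,t}=\wedge_{p\in I(t)}M(p)$. The transition $t$ is *enabled* at $M$ if $\mu_{M,t}\ge\alpha(t)$. Firing it gives the marking

$$f(M,t)(p)=\begin{cases}\mu_{M,t}\wedge\beta(t,p),&p\in I(t),\\ M(p)\vee(\mu_{M,t}\wedge\beta(t,p)),&p\notin I(t).\end{cases}$$

The degree $L_{\mathcal N}(S)$ is the supremum of $\mathrm{height}(M\cap M_1)$ over the markings $M$ reached from $M_0$ by firing sequences labeled $S$.

Isolated places are excluded in [2]. Should one occur in a net built below, add a transition that consumes from all places and produces nothing. The language is unchanged, because each of our transitions has an input place.

*Definition 4:* The *place complexity* of a fuzzy language is the least number of places of an FPNCW accepting it. Among the languages of FACWs with at most $N$ states over $k$ words, let $\pi_<(N,k)$ be the largest place complexity of a language of height less than 1. Let $\pi_=(N,k)$ be the largest for a language of height 1.

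*Example 1:* Take one place $p$ with $M_0(p)=1$ and $M_1(p)=1/N$. For $1\le i<N$, attach a loop $t_i$ with label $W$, threshold $(i+1)/N$, and truth value $i/N$. The net accepts $W^j$ with degree $1/N$ if $j<N$, and with degree $0$ otherwise. An FACW for this language needs $N$ states.

One place can thus enforce "at most $N-1$ steps." The same device does not enforce "at least $N-1$ steps," because $t_1$ may fire at once. This asymmetry governs the place complexity.

## III. SHORTEST ACCEPTED STRINGS

We first bound how long a net can postpone acceptance. We then introduce a way of programming nets and use it to show that the bound is nearly attained.

### A. A Bound Independent of the Truth Values

*Theorem 1:* Let $\mathcal N$ have $n\ge1$ places, and let $r$ be a marking. If some firing sequence leads from $M_0$ to a marking $M\ge r$, then so does one of length less than

$$\mathrm{tow}\big(\lfloor n/2\rfloor+\log^*n+4\big).$$

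In particular, if some string has degree at least $\lambda>0$, then so does a string shorter than this bound.

*Proof:* Given in the Appendix. ∎

The proof also yields an algorithm that is linear in the number of transitions.

*Corollary 1:* Given $\lambda>0$, one can decide whether an $n$-place FPNCW accepts some string with degree at least $\lambda$ using at most $c(n)(|T|+1)$ comparisons of truth values, where $c(n)$ depends only on $n$.

*Remark 1:* Theorem 1 remains true if $\mu_{M,t}\wedge\beta(t,p)$ is replaced by any continuous t-norm of these two numbers, such as the product used in [4].

When few thresholds exceed $\lambda$, a much smaller bound holds.

*Proposition 1:* Let $\mathcal N$ have $n$ places and $D$ distinct thresholds greater than $\lambda>0$. If some string has degree at least $\lambda$, then so does one of length less than $(D+2)^n$. For $\lambda=1$, this bound is $2^n$.

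*Proof:* Given in the Appendix. ∎

### B. Register Programs

*Definition 5:* A *register program* $\Pi$ has a finite set $R$ of registers and a finite directed multigraph of *locations* and *instructions*. Registers hold natural numbers and are initially $0$. One location is initial and has no incoming instruction, and at least one of the others is final. Each instruction has a label in $\widetilde\Sigma^*$ of length at least 3 and a finite set of actions.

An *action* $(X,\theta,b,w)$ consists of a set $X\subseteq R$, an integer $\theta\ge1$, a function $b:R\to\{0,\dots,\theta\}$, and a weight $w\in(0,1]$. It is executable at a valuation $v$ if $v(x)\ge\theta$ for all $x\in X$. It then sets $x$ to $b(x)$ if $x\in X$, and to $\max(v(x),b(x))$ otherwise.

A *run* follows a path from the initial location and executes one action of each instruction. It is *complete* if it ends in a final location. Its label is the concatenation of the labels, and its weight is the least weight used. Let $L_\Pi(S)$ be the supremum of the weights of the complete runs labeled $S$. The *size* of $\Pi$ is the number of locations plus the total length of the labels. Actions do not count towards the size.

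An action with $X=\emptyset$ is a *load*. It can write any values, since $\theta$ may be chosen large. A *skip* is a load that writes nothing. For $j\le\theta$, we write "$x\ge\theta\Rightarrow y\leftarrow j$" for the action with $X=\{x\}$, $b(y)=j$, and $b=0$ elsewhere. Weights are 1 unless stated.

A net cannot simulate a program by passing one control token through all its actions. That token would sink to the lowest degree it ever met and then block the higher thresholds. Instead, we let two tokens chase each other around a ring of three places. If they move out of turn, they merge, and acceptance needs both.

Let $\Pi$ have size $\sigma$, and let $0<\gamma<1$. The net $\mathcal N_{\Pi,\gamma}$ is built as follows.

1) Each register is a place. The number $j$ is represented by the degree $\iota(j)$, where $\iota(0)=0$ and $\iota(j)=1-(1-\gamma)/(j+1)$ for $j\ge1$. Thus $\gamma<\iota(1)<\iota(2)<\cdots<1$.
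2) There are ring places $c_0,c_1,c_2$, indexed modulo 3, and a place $\mathit{out}$.
3) There are two *banks* of $2\lceil\log\sigma\rceil$ places each. A *code* is a set of half the places of a bank, so no code contains another. The locations $\kappa$ get distinct codes $C(\kappa)$ in the first bank. The pairs $(e,j)$, with $e$ an instruction and $j\ge1$ less than the length of its label, get distinct codes $C(e,j)$ in the second.
4) $M_0$ is 1 on $c_0$ and on the code of the initial location, $\gamma$ on $c_2$, and $0$ elsewhere. The final marking is $1/\mathit{out}$.
5) Let $\eta$ be the minimum of $\gamma$ and all weights. An instruction $e$ from $\kappa$ to $\kappa'$ with label $W_1\cdots W_m$ gives the transitions below, for all $i$ modulo 3, all $2\le j\le m-2$, and all its actions $(X,\theta,b,w)$. Truth values are 1 unless shown.

| Kind | Label | Threshold | Inputs | Outputs |
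|---|---|---|---|---|
| start | $W_1$ | $1$ | $C(\kappa),\ c_i$ | $C(\kappa'),\ C(e,1),\ c_{i+1}$ |
| wait | $W_j$ | $1$ | $C(e,j-1)$ | $C(e,j)$ |
| act | $W_{m-1}$ | $\iota(\theta)$ | $C(e,m-2),\ X$ | $C(e,m-1)$ with value $w$; each $x$ with $b(x)>0$, with value $\iota(b(x))$ |
| end | $W_m$ | $\eta$ | $C(e,m-1),\ c_i$ | $c_{i+1}$ |
| accept (if $\kappa'$ is final) | $W_m$ | $\eta$ | $C(e,m-1),\ c_i,\ c_{i+1}$ | $\mathit{out}$ |

*Proposition 2:* The net $\mathcal N_{\Pi,\gamma}$ has $|R|+4\lceil\log\sigma\rceil+4$ places and accepts $\gamma\cdot L_\Pi$.

*Proof:* Given in the Appendix. ∎

### C. Building a Clock

An action cannot write more than it has read, so no single action can increment a counter. We therefore copy the counter bit by bit into a second register, whose codes lie higher, and increment it on the way back down.

Let $\Delta$ be a finite linearly ordered alphabet. Order $\Delta^*$ first by length and then lexicographically, and let $\langle s\rangle$ be the number of strings before $s$. In particular $\langle\epsilon\rangle=0$. Given a length bound $m$ and $a\in\Delta$, the instruction $\mathrm{pop}_a(x)$ has the actions

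$$x\ge\langle as\rangle\Rightarrow x\leftarrow\langle s\rangle\qquad(|s|<m).$$

For a binary string $u$ with $|u|\le m$, let $\mathrm{val}(u)$ be its value, most significant bit first, and put

$$[u]=2^m(m-|u|+2)+\mathrm{val}(u).$$

Here longer strings have smaller codes, and $[u]>\langle s\rangle$ for all binary $s$ with $|s|\le m$. The instruction $\mathrm{push}_a(z)$ has the actions

$$z\ge[u]\Rightarrow z\leftarrow[ua]\qquad(|u|<m).$$

The *clock* $\Pi_h$ has two registers $x_j,z_j$ on each level $j=1,\dots,h$. Level $j$ uses binary strings with the length bound $m_j=\mathrm{tow}(j-1)$. For $j\le h$, the fragment $\mathrm{Tick}_j$ chooses a bit $a$ and performs $\mathrm{pop}_a(x_j)$ and then $\mathrm{push}_a(z_j)$. The fragment $\mathrm{Tick}_{h+1}$ is a skip. Let $\mathrm{Run}_0$ be $\mathrm{Tick}_1$, and for $j\ge1$ define $\mathrm{Run}_j$ as follows.

Step 1) Load $\langle0^{m_j}\rangle$ into $x_j$.

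Step 2) Load $[\epsilon]$ into $z_j$.

Step 3) Perform $\mathrm{Run}_{j-1}$ and then $\mathrm{Tick}_{j+1}$.

Step 4) Choose one of two instructions:

- The first has the actions $z_j\ge[u]\Rightarrow x_j\leftarrow\langle u^+\rangle$, where $|u|=|u^+|=m_j$ and $\mathrm{val}(u^+)=\mathrm{val}(u)+1$. It returns to Step 2).
- The second has the single action $z_j\ge[1^{m_j}]\Rightarrow z_j\leftarrow0$. It leaves $\mathrm{Run}_j$.

The program $\Pi_h$ is $\mathrm{Run}_h$, with every instruction labeled $WWW$ for a fixed word $W$. Its exit is its only final location and has no outgoing instruction. Each $\mathrm{Run}_j$ occurs once in the text, so the size is $O(h+1)$. No instruction has more than $\mathrm{tow}(h)$ actions.

*Example 2:* For $h=1$ we have $\langle0\rangle=1$, $\langle1\rangle=2$, $[0]=4$, $[1]=5$, and $[\epsilon]=6$. In a shortest complete run, $(x_1,z_1)$ takes the values

$$(1,0),\ (1,6),\ (0,6),\ (0,4),\ (2,0),\ (2,6),\ (0,6),\ (0,5),\ (0,0).$$

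At $(2,6)$ the program could also pop the wrong bit $0$. This leads back to $(0,4)$ and only lengthens the run.

*Proposition 3:* The clock $\Pi_h$ has a complete run. Every complete run executes at least $\mathrm{tow}(h)$ instructions and ends with all registers equal to $0$.

*Proof:* Given in the Appendix. ∎

Let $\ell(n)$ be the largest length of a shortest string of positive degree, over all FPNCWs with at most $n$ places that have such a string.

*Theorem 2:* As $n\to\infty$,

$$n/2-O(\log n)\le\log^*\ell(n)\le n/2+\log^*n+4.$$

The lower bound holds already for nets over a single word.

*Proof:* Given in the Appendix. ∎

## IV. PLACE COMPLEXITY OF FUZZY LANGUAGES

The clock supplies what was missing in Example 1, namely a way to insist on a number of steps. With it, a few more registers can simulate any automaton.

### A. Simulating a Fuzzy Automaton

Let $\mathcal A$ have $N\ge2$ states. Put $m=\lceil\log N\rceil$ and $h=\log^*N-1$, so that $m\le\mathrm{tow}(h)<N$. Fix a shortest complete run of $\Pi_h$. For $1\le i\le m$, let $\kappa_i$ and $v_i$ be its location and valuation $i$ instructions before the end.

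A *chunk* is a string of between 18 and 35 words. Let $\Gamma$ be the set of chunks, and let $\Delta=\Gamma\times\{0,1\}$. Give the states distinct $m$-bit names. For $U\in\Gamma^m$, let $U\otimes q\in\Delta^m$ pair the chunks of $U$ with the bits of the name of $q$. For any $U\in\Gamma^*$, let $U\otimes0$ pair them with zeros. We write $|U|$ for the number of chunks, and $\delta(q,U)$ refers to their concatenation.

A *tape* is a pair of registers. It *holds* $s\in\Delta^*$ if one register holds $\langle s\rangle$ for a fixed order on $\Delta$, and the other holds $\langle s\rangle$ for the reverse order. To *read* $a\in\Delta$ from a tape is to perform $\mathrm{pop}_a$ on both registers, each with its own order and with length bound $2m$.

The program $\Pi_{\mathcal A}$ has the $2h$ registers of the clock and two tapes, numbered 0 and 1. It works in phases $j=0,1,\dots$, and each phase begins with one load, specified as follows.

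1) The load chooses a *head* $(q,U,s)$. In phase 0, $q=q_0$, $1\le|U|\le m$, and $s=U\otimes0$. In later phases, $q$ is arbitrary, $|U|=m$, and $s=U\otimes q$.
2) It writes $v_{|U|}$ into the clock registers and puts the clock at $\kappa_{|U|}$. In phase 0 it also writes $s$ on tape 1.
3) A *continuing* load also chooses $q'\in Q$ and $U'\in\Gamma^m$. It writes $s\,(U'\otimes q')$ on tape $j\bmod2$ and has weight $\delta(q,U)(q')$.
4) A *closing* load writes $s$ on tape $j\bmod2$ and has weight $\mathrm{height}(\delta(q,U)\cap F)$.

Loads of weight $0$ are omitted.

Apart from the initial location, the *main locations* record the location of the clock, the parity of the phase, and whether its load was closing. A main location is final if the clock is at its exit and the load was closing. The initial and main locations are joined by *rounds*. A round is a path of six instructions with private interior locations:

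- The first instruction starts phase 0 if the program is at its initial location. It starts the next phase if the clock is at its exit and the last load was continuing. It is a skip if the clock is not at its exit.
- The second is an instruction of $\Pi_h$ leaving the current location of the clock.
- The other four read one and the same symbol $(G,b)\in\Delta$ from both tapes.

The six labels are the pieces of a fixed factorization of the chunk $G$ into six strings of length at least 3. Loads that agree in their kind (continuing or closing) and in $\kappa_{|U|}$ are actions of the same instruction. Hence there are $O((h+1)|\Delta|)$ rounds, and the size of $\Pi_{\mathcal A}$ is $O((h+1)k^{35})$.

Applying Proposition 2 to $\Pi_{\mathcal A}$ and treating short strings separately gives the following result.

*Theorem 3:* Let $\mathcal A$ be an FACW with $N\ge2$ states over $k$ words, and let $0<\gamma<1$. Then $\gamma\cdot L_{\mathcal A}$ is accepted by an FPNCW with at most

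$$2\log^*N+O\big(\log(k+\log^*N)\big)$$

places, where the implied constant is absolute. For fixed $k$, the net has polynomially many transitions in $N$. In particular, these bounds hold for $L_{\mathcal A}$ itself if its height is less than 1.

*Proof:* Given in the Appendix. ∎

### B. Optimality

We can now answer the question of Section II.

*Theorem 4:*

1) For fixed $k$ and $N\to\infty$,
$$2\log^*N-O(\log^*\log^*N)\le\pi_<(N,k)\le2\log^*N+O(\log\log^*N).$$
2) Uniformly in $k\ge1$ and $N\ge2$,
$$\pi_<(N,k)=\Theta\big(\log^*N+\log\min(k,N)\big).$$
3) Uniformly in $k\ge1$ and $N\ge2$,
$$\log N\le\pi_=(N,k)\le\log N+\tfrac12\log\log N+O(1).$$

*Proof:* Given in the Appendix. ∎

*Example 3:* Both regimes occur for the requirement "exactly $N-1$ occurrences of $W$." The proof shows that $1/W^{N-1}$ has place complexity $(1+o(1))\log N$, whereas $0.99/W^{N-1}$ has place complexity $(2+o(1))\log^*N$.

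## V. DISCUSSION

A token can influence acceptance at degree $\lambda$ only while its own degree is at least $\lambda$. Our construction uses the interval between the height of the language and 1 as working memory. Any interval of positive length will do, and it lowers the worst-case number of places from about $\log N$ to about $2\log^*N$. The factor 2 appears on both sides of the argument. The clock uses two registers for each exponential, and the proof of Theorem 1 pays one exponential for every two disjoint paths.

The saving concerns places and not the total description of a net. By Proposition 1, an $n$-place net for $\gamma/W^{N-1}$ needs at least $N^{1/n}-2$ distinct thresholds. The constants in Theorem 3 have not been optimized. The simulation preserves the accepted language, and we claim nothing about bisimilarity or about the extension to more words developed in [2].

Two gaps remain. The second-order term of $\pi_<(N,k)$ is not determined, and neither is the best constant in front of $\log k$ when the set of words grows.

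## APPENDIX

We begin with three lemmas for Theorem 1.

A *type* is a pair $\tau=(A,B)$ with $A\subseteq B\subseteq P$. There are $3^n$ types. For a marking $r$, let $\varphi_\tau(r)$ be the least $\mu\in[0,1]$ for which some transition $t$ satisfies

$$I(t)=A,\qquad\alpha(t)\le\mu,\qquad\mu\wedge\beta(t,p)\ge r(p)\ \text{ for all }p\in B.\tag{2}$$

If there is no such $\mu$, then $\varphi_\tau(r)$ is undefined. When it is defined, put

$$g_\tau(r)(p)=\begin{cases}\varphi_\tau(r),&p\in A,\\0,&p\in B\setminus A,\\ r(p),&p\notin B.\end{cases}$$

*Lemma 1:*

1) Suppose that $\varphi_\tau(r)$ is defined. Then $\varphi_\tau(r)\ge r(p)$ for all $p\in B$. If $r'\le r$ on $B$, then $\varphi_\tau(r')$ is defined and is at most $\varphi_\tau(r)$.
2) A marking $M$ enables a transition $t$ with $f(M,t)\ge r$ if and only if $M\ge g_\tau(r)$ for some $\tau$ for which $g_\tau(r)$ is defined.

*Proof:* Part 1) is immediate from (2).

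Suppose that $f(M,t)\ge r$. Take $A=I(t)$ and $B=\{p:\mu_{M,t}\wedge\beta(t,p)\ge r(p)\}$. The firing rule shows that $A\subseteq B$ and that $M\ge r$ outside $B$. Condition (2) holds for $\mu=\mu_{M,t}$, so $\varphi_\tau(r)\le\mu_{M,t}\le M(p)$ for $p\in A$. Thus $M\ge g_\tau(r)$.

Conversely, let $M\ge g_\tau(r)$, and let $t$ satisfy (2) for $\mu=\varphi_\tau(r)$. Then $\mu_{M,t}\ge\mu$, also when $A$ is empty. Hence $t$ is enabled and $f(M,t)\ge r$ on $B$. Outside $B$ we have $f(M,t)\ge M\ge r$. ∎

By part 2) and induction, a marking above $r$ is reachable in exactly $\ell$ steps if and only if there are types $\tau_i=(A_i,B_i)$, $1\le i\le\ell$, such that

$$r_0=r,\qquad r_i=g_{\tau_i}(r_{i-1})\text{ is defined},\qquad r_\ell\le M_0.$$

Fix such a sequence with $\ell$ least. Then

$$r_i\not\le r_j\quad\text{whenever }i<j.\tag{3}$$

Otherwise, by part 1), the types $\tau_{j+1},\dots,\tau_\ell$ could be applied directly to $r_i$, giving a shorter sequence.

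Form a directed graph on $P\times\{0,\dots,\ell\}$. The vertex $(p,i)$ lies in *layer* $i$ and has *value* $r_i(p)$. There is an arc from $(p',i-1)$ to $(p,i)$ if $p'=p\notin B_i$, or if $p'\in B_i$ and $p\in A_i$. Part 1) of Lemma 1 gives two properties.

(G1) Values do not decrease along arcs.

(G2) If $\tau_i=\tau_j$, and $r_{i-1}(p')\le r_{j-1}(p')$ for every predecessor $(p',i-1)$ of $(p,i)$, then $r_i(p)\le r_j(p)$.

An *interval* $[a,b]$, with $0\le a\le b\le\ell$, has *length* $b-a$. Its *width* is the largest number of vertex-disjoint paths from layer $a$ to layer $b$, and is at most $n$. By Menger's theorem [12, Ch. 9], the width equals the least size of a *separator*, that is, a set of vertices meeting every such path. Put $K=(3n^2)^n$.

*Lemma 2:* Let $d\ge0$ and $m\ge1$. An interval of width at least $d$ contains at most $K^m$ intervals of length $m$ and width at most $d$.

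*Proof:* Fix $d$ numbered disjoint paths across the large interval. The *record* of a subinterval of length $m$ lists its $m$ types and the places visited by each path in its $m+1$ layers. There are at most $3^{nm}n^{n(m+1)}\le K^m$ records.

If the lemma fails, two intervals $[a,a+m]$ and $[b,b+m]$ of width at most $d$, with $a<b$, have the same record. Let $Z$ be a separator of size at most $d$ for the first. Each of the $d$ paths meets $Z$, so all of $Z$ lies on these paths.

For $v=(p,a+s)$ with $0\le s\le m$, let $v'=(p,b+s)$. Call $v$ *shielded* if every path from layer $a$ to $v$ meets $Z$. We claim that the value of a shielded vertex $v$ is at most that of $v'$, and argue by induction on $s$.

If $v\in Z$, then $v'$ lies later on the same fixed path, and (G1) applies. Otherwise $s>0$ and all predecessors of $v$ are shielded, so the induction hypothesis and (G2) apply.

Every vertex of layer $a+m$ is shielded. Hence $r_{a+m}\le r_{b+m}$, contrary to (3). ∎

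*Lemma 3:* Let $a\le b\le c\le e$. If $[a,c]$ and $[b,e]$ have width at least $d$, and $[b,c]$ has width at most $d$, then $[a,e]$ has width at least $d$.

*Proof:* Take $d$ disjoint paths across $[a,c]$, $d$ disjoint paths across $[b,e]$, and a separator $Z$ of size at most $d$ for $[b,c]$. Every chosen path meets $Z$. So $|Z|=d$, and each path meets $Z$ exactly once.

For each $z\in Z$, follow the first family up to $z$ and the second family from $z$ on. Suppose that two of the resulting paths share a vertex $v$. Then $v$ lies strictly before $Z$ on a path of the first family and strictly after $Z$ on a path of the second. In particular, $v$ lies between layers $b$ and $c$. Following the first path from layer $b$ to $v$, and the second from $v$ to layer $c$, avoids $Z$. This is impossible, so the $d$ paths are disjoint. ∎

*Proof of Theorem 1:* For $d\ge0$ and $s\ge1$, let $H(d,s)$ be the statement that every interval of length $s$ has width less than $d$. We show that

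$$H(d+2,s)\quad\text{implies}\quad H(d,K^{5s}).\tag{4}$$

Assume $H(d+2,s)$, and consider an interval $J$ of length $K^s+s$. It contains $K^s+1$ intervals of length $s$, all of width at most $d+1$. By Lemma 2, applied with $d+1$, the width of $J$ is at most $d$.

Suppose that every subinterval of $J$ of length $s+1$ had width at least $d+1$. Starting from the first of them, we could add one layer at a time by Lemma 3, since each overlap has length $s$ and hence width at most $d+1$. This would give $J$ width at least $d+1$. Therefore $J$ contains an interval of length $s+1$ and width at most $d$.

Since $K\ge3$, we have $(K^{s+1}+1)(K^s+s)\le4K^{2s+1}\le K^{5s}$. An interval of length $K^{5s}$ thus contains more than $K^{s+1}$ intervals of length $s+1$ and width at most $d$. By Lemma 2, its width is less than $d$. This proves (4).

Let $j=\lfloor n/2\rfloor+1$, $s_0=1$, and $s_{i+1}=K^{5s_i}$. As $2j>n$, the statement $H(2j,1)$ holds, and (4) gives $H(0,s_j)$. Widths are nonnegative, so there is no interval of length $s_j$. That is, $\ell<s_j$.

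Put $c=5\log K\ge2$. Then $2cs_{i+1}\le2^c2^{cs_i}\le2^{2cs_i}$, and

$$2cs_0=10n\log(3n^2)\le2^{2^{2^n}}\le\mathrm{tow}(\log^*n+3).$$

Hence $s_j\le\mathrm{tow}(\log^*n+3+j)$, which is the stated bound.

Finally, $\mathrm{height}(M\cap M_1)\ge\lambda$ holds exactly when $M\ge\lambda/p$ for some $p$ with $M_1(p)\ge\lambda$. This gives the assertion on strings. ∎

For Corollary 1, try all such $p$ and all sequences of types shorter than the bound. Each evaluation of $g_\tau$ takes $O(n(|T|+1))$ comparisons. For Remark 1, note that we used only three facts about $\mu\wedge\beta(t,p)$: it is continuous in $\mu$, nondecreasing in $\mu$, and at most $\mu$.

*Proof of Proposition 1:* Take the shortest sequence above with $r_0=\lambda/p$. Let $V$ consist of $0$, $\lambda$, and the thresholds greater than $\lambda$. The marking $r_{i-1}$ cannot vanish on $B_i$, since then $r_{i-1}\le r_i$, contrary to (3). Moreover, $\varphi_{\tau_i}(r_{i-1})$ is the maximum of a threshold and the values of $r_{i-1}$ on $B_i$. By induction, every $r_i$ takes its values in $V$. The $r_i$ are distinct by (3), so $\ell+1\le(D+2)^n$. ∎

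*Proof of Proposition 2:* Consider a firing sequence that marks $\mathit{out}$. Two ring places are marked initially, and no transition increases this number. An accept transition needs two and leaves none. So the sequence contains exactly one accept transition, and before it every ring token that moves must move to an empty place.

Call a marking *standard for* $(\kappa,v,g)$, where $\eta\le g\le\gamma$, if for some $i$ it is 1 on $C(\kappa)$ and on $c_i$, $g$ on $c_{i+2}$, $\iota(v(x))$ on each register $x$, and $0$ elsewhere. The marking $M_0$ is standard with $g=\gamma$.

At a standard marking, only the start transitions that use $c_i$ and belong to instructions $e$ leaving $\kappa$ are enabled. After one of them fires, the ring has degree 1 in $c_{i+1}$ and degree $g<1$ in $c_{i+2}$. Another start transition would need the token of degree 1 and would move it to an occupied place. So none occurs until the ring changes.

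Meanwhile the second bank carries exactly one code. The sequence therefore continues with the wait transitions of $e$ in order, followed by an act transition of $e$.

The act transition of $(X,\theta,b,w)$ is enabled exactly when this action is executable at $v$. In that case the minimum $\mu$ of its inputs satisfies $\mu\ge\iota(\theta)\ge\iota(b(x))$ for all $x$, and $\mu>\gamma$. So the registers change exactly as in the program, and $C(e,m-1)$ receives the degree $\mu\wedge w$.

Two continuations remain.

- An end transition must move the token of $c_{i+2}$ to $c_i$, where it has degree $g\wedge\mu\wedge w=g\wedge w$. The marking is then standard for the new location, the new valuation, and $g\wedge w$.
- If the new location is final, an accept transition may put $g\wedge w$ into $\mathit{out}$. This empties the ring and the second bank, so nothing is enabled afterwards.

Thus every firing sequence that marks $\mathit{out}$ follows a complete run with the same label. It marks $\mathit{out}$ with the minimum of $\gamma$ and the weight of that run. The same steps show that every complete run can be followed in this way. ∎

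The next lemma limits the errors of the pop and push instructions. In both parts, no other action changes the register in between.

*Lemma 4:*

1) Suppose that $x$ holds $\langle s\rangle$ and that $\mathrm{pop}_{a_1}(x),\dots,\mathrm{pop}_{a_j}(x)$ are executed, with $j\ge|s|$. Then $j=|s|$, $a_1\cdots a_j\le s$ lexicographically, and $x$ ends at $0$.
2) Suppose that $z$ holds $[\epsilon]$ and that $\mathrm{push}_{a_1}(z),\dots,\mathrm{push}_{a_m}(z)$ are executed, where $m$ is the length bound. Then $z$ ends at some $[u]$ with $|u|=m$ and $u\le a_1\cdots a_m$ lexicographically.

*Proof:* 1) Let $s_0=s$, and let the $i$th action write $\langle s_i\rangle$. Its threshold gives $\langle a_is_i\rangle\le\langle s_{i-1}\rangle$, so the length falls by at least one at each step. As $j\ge|s|$, it falls by exactly one each time, $j=|s|$, and $s_j=\epsilon$. Hence $a_is_i\le s_{i-1}$ lexicographically, and by induction $a_1\cdots a_is_i\le s$.

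2) Let $u_0=\epsilon$, and let the $i$th action write $[u_i]$. Then $u_i=u'a_i$ with $[u']\le[u_{i-1}]$, so the length grows by at least one at each step. It never exceeds $m$, so it grows by exactly one each time. Hence $u'\le u_{i-1}$ lexicographically, and by induction $u_i\le a_1\cdots a_i$. ∎

*Proof of Proposition 3:* Note that $\mathrm{Run}_j$ touches the levels above $j$ only through $\mathrm{Tick}_{j+1}$. Suppose that it is entered with all registers of levels at most $j$ equal to $0$. We prove two statements by induction on $j$.

(i) Every execution that reaches the exit performs $\mathrm{Tick}_{j+1}$ at least $\mathrm{tow}(j)$ times and leaves these registers at $0$.

(ii) For every executable sequence of exactly $\mathrm{tow}(j)$ performances of $\mathrm{Tick}_{j+1}$, some execution reaches the exit having performed exactly this sequence.

Both are clear for $j=0$. Let $j\ge1$.

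For (i), we maintain the following at the $i$th arrival at Step 2): $x_j=\langle s\rangle$ with $|s|=m_j$ and $\mathrm{val}(s)\le i-1$, while $z_j$ and all lower registers are $0$. This holds for $i=1$.

By (i) for $j-1$, Step 3) performs $\mathrm{Tick}_j$ at least $m_j$ times and leaves the lower registers at $0$. By Lemma 4, there are exactly $m_j$ such ticks. After them $x_j=0$ and $z_j=[u]$, with $|u|=m_j$ and $\mathrm{val}(u)\le i-1$.

Step 4) can then use only a threshold $[u']$ with $\mathrm{val}(u')\le i-1$, and it resets $z_j$. Returning to Step 2) preserves the invariant. Leaving requires $i\ge2^{m_j}=\mathrm{tow}(j)$. Each iteration performs $\mathrm{Tick}_{j+1}$ once, so (i) follows.

For (ii), use (ii) for $j-1$ to copy the bits of $x_j$ correctly in every iteration, and increment the copied string. The exit is then reached after exactly $2^{m_j}$ iterations.

The case $j=h$ is the proposition. ∎

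*Proof of Theorem 2:* The upper bound is Theorem 1. By Propositions 2 and 3, the net $\mathcal N_{\Pi_h,1/2}$ has $2h+O(\log(h+2))$ places and accepts some string with positive degree. Every such string has length at least $\mathrm{tow}(h)$. The largest $h$ for which the net has at most $n$ places is $n/2-O(\log n)$. ∎

*Proof of Theorem 3:* We use two facts.

(C) From $(\kappa_i,v_i)$, the clock can reach its exit in exactly $i$ instructions. Every way of reaching the exit takes at least $i$ instructions and leaves its registers at $0$.

(T) If a tape holds $s$ and at least $|s|$ symbols are read from it before it is written again, then exactly $s$ is read and both its registers end at $0$.

For (C), prefix the execution with the beginning of the fixed shortest run, and use its minimality and Proposition 3. For (T), part 1) of Lemma 4 shows that the string read has length $|s|$ and is at most $s$ under two opposite orders. It therefore equals $s$.

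Consider a complete run of $\Pi_{\mathcal A}$ with phases $0,\dots,J$ and heads $(q_j,U_j,s_j)$. Exactly the last load is closing, and each phase ends with the clock at its exit. By (C) and induction, each load finds the clock registers at $0$, and phase $j$ has at least $|U_j|$ rounds.

It follows that every string written on a tape is read for at least as many rounds as it has symbols, before that tape is written again:

- The extra copy of $s_0$ on tape 1 is read throughout phase 0.
- For $j<J$, the string written on tape $j\bmod2$ has length $|U_j|+|U_{j+1}|$ and is read throughout phases $j$ and $j+1$.
- The closing string has length $|U_J|$ and is read throughout phase $J$.

By (T) and induction, every load finds the tapes on which it writes at $0$, and every string written is read exactly. So phase $j$ has exactly $|U_j|$ rounds and reads $s_j$. For $j<J$, the string $U'\otimes q'$ chosen in phase $j$ equals $s_{j+1}=U_{j+1}\otimes q_{j+1}$, whence $q'=q_{j+1}$. The run thus has label $U_0\cdots U_J$ and weight

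$$\bigwedge_{j<J}\delta(q_j,U_j)(q_{j+1})\ \wedge\ \mathrm{height}\big(\delta(q_J,U_J)\cap F\big).\tag{5}$$

By (1), this is at most $L_{\mathcal A}(U_0\cdots U_J)$.

Conversely, every string $S$ of at least 18 words is a concatenation of chunks. Group these as $U_0,\dots,U_J$, with $1\le|U_0|\le m$ and $|U_j|=m$ for $j\ge1$. By (1), some choice of $q_1,\dots,q_J$ makes (5) equal to $L_{\mathcal A}(S)$. If this value is positive, a complete run attains it by making the corresponding loads, following the fixed run of the clock, and reading the tapes correctly.

Hence $L_{\Pi_{\mathcal A}}$ agrees with $L_{\mathcal A}$ on strings of at least 18 words and vanishes on shorter ones. Take the net $\mathcal N_{\Pi_{\mathcal A},\gamma}$ and extend it as follows.

- Add a place $\mathit{in}$ with $M_0(\mathit{in})=1$ and $M_1(\mathit{in})=\gamma\wedge L_{\mathcal A}(\epsilon)$. Make it an input of all start transitions that leave the initial location.
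- For each $S$ with $1\le|S|\le17$ and $L_{\mathcal A}(S)>0$, add a chain of transitions spelling $S$. It leads from $\mathit{in}$ to $\mathit{out}$ through private codes in a third bank of $O(\log(k+1))$ places. Its thresholds and truth values are 1, except that its last arc has value $\gamma\wedge L_{\mathcal A}(S)$.

The first firing consumes the token of $\mathit{in}$ and commits the net either to one chain or to the program. The net therefore accepts $\gamma\cdot L_{\mathcal A}$.

The program has $2h+4$ registers and size $O((h+1)k^{35})$, which gives the bound on places. Each instruction has $O(N^2|\Delta|^{2m})$ actions. For fixed $k$ this is polynomial in $N$, and so is the number of transitions. If $L_{\mathcal A}$ has height less than 1, choose $\gamma$ at least as large as this height, so that $\gamma\cdot L_{\mathcal A}=L_{\mathcal A}$. ∎

*Proof of Theorem 4:* For 1), the upper bound is Theorem 3. For any $0<\gamma\le1$, the language $\gamma/W^{N-1}$ has an $N$-state FACW. If an $n$-place net accepts it, Theorem 1 gives $\log^*N\le n/2+\log^*n+4$. So either $n>2\log^*N$ or

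$$n\ge2\log^*N-2\log^*(2\log^*N)-8.$$

For 3), Proposition 1 shows that an $n$-place net for $1/W^{N-1}$ satisfies $N\le2^n$.

For the upper bound in 3), take the least $j$ with $\binom j{\lfloor j/2\rfloor}\ge N$, so that $j=\log N+\frac12\log\log N+O(1)$. Give the states distinct $\lfloor j/2\rfloor$-subsets $C(q)$ of a set of $j$ places. Add places $\mathit{in}$ and $\mathit{out}$. Let $M_0=1/\mathit{in}$, and let $M_1$ be $L_{\mathcal A}(\epsilon)$ on $\mathit{in}$, 1 on $\mathit{out}$, and $0$ elsewhere.

Whenever the indicated value is positive, add a transition labeled $W$

- from $C(q)$ to $C(q')$, with truth values $\delta(q,W)(q')$;
- from $C(q)$ to $\mathit{out}$, with truth value $\mathrm{height}(\delta(q,W)\cap F)$.

Duplicate each transition that leaves $C(q_0)$, with $\mathit{in}$ as its only input. Let every threshold be the least positive value of $\delta$ and $F$. After the first firing, the marked places are exactly one code or $\mathit{out}$, and they carry the least truth value met so far. By (1), the net accepts $L_{\mathcal A}$, whatever its height.

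For 2), the upper bound follows from Theorem 3 if $k\le N$, and from the net just built if $k>N$.

For the lower bound in 2), let $N\ge3$ and choose $j=\min(k,N-2)$ words. Let $L$ give degree $1/2$ to $WW$ for each chosen word $W$, and degree $0$ to all other strings. An FACW with $j+2$ states accepts $L$.

Suppose that an $n$-place net accepts $L$. For each chosen $W$, fix a firing sequence labeled $WW$ with positive acceptance degree. Let $M^W$ be its middle marking and $t_W$ its second transition. Since $L(W)=0$, we have $M^W\cap M_1=0$, so $t_W$ has an output place on which $M_1$ is positive. Hence every firing sequence ending with $t_W$ has positive acceptance degree.

Suppose that $I(t_V)=I(t_W)$ for some $V\ne W$, say with $\alpha(t_W)\le\alpha(t_V)$. Then $t_W$ is enabled at $M^V$, and $L(VW)>0$, a contradiction. So the sets $I(t_W)$ are distinct and $n\ge\log j$. Together with 1) and the trivial bound $\pi_<(N,k)\ge1$, this proves 2). ∎
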